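\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\bu}{\bar u}
\newcommand{\tx}{\tilde x}
\newcommand{\ty}{\tilde y}
\newcommand{\hx}{\hat x}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title[Exact rates without Lagrange multipliers]{Exact convergence rates of a primal-dual block-coordinate method in the absence of Lagrange multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

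\begin{document}

\begin{abstract}
We study the randomized block-coordinate Chambolle--Pock algorithm for separable convex problems with linear constraints and a bounded solution set. When there is no Lagrange multiplier, the existing analyses give worst-case upper bounds on the residual. We determine the rate on every such problem. With constant stepsizes and arbitrary sampling, the residual of the averaged iterates and the averaged objective gap are almost surely asymptotically equivalent to those of the exact method of multipliers. Their leading terms therefore depend neither on the sampling nor on the preconditioner, and they are given, up to absolute constants, by the quadratic penalty problem. Under strong convexity we prove convergence of the last iterate and a residual bound whose order cannot be improved on any instance. The convergence results extend to infeasible problems whose domain contains no least-squares solution of the constraints.
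\end{abstract}

\maketitle

\section{Introduction}

Let $p$ agents control the blocks $x_i\in\R^{n_i}$ of a vector $x\in\R^n$, and consider
\begin{equation}\label{P}\tag{P}
\min_{x\in\R^n}\ G(x)=\sum_{i=1}^pG_i(x_i)\quad\text{subject to}\quad Ax=b,
\end{equation}
where $A=(A_1\cdots A_p)\in\R^{m\times n}$ is nonzero and each $G_i=g_i+h_i$ is the sum of a nonsmooth and a smooth convex function. To allow for constraints that cannot be met, we set $f(x)=\frac12\nm{Ax-b}^2$ and work with
\begin{equation}\label{Pp}\tag{P'}
\min_{x\in\R^n}\ G(x)\quad\text{subject to}\quad x\in\argmin_{z\in\dom G}f(z).
\end{equation}
We call the problem \emph{compatible} if $\dom G$ contains an unconstrained minimizer of $f$.

\citet{malitsky} showed that the algorithm of \citet{cp} solves compatible problems even when they have no Lagrange multiplier. If the solution set is bounded and $G$ is bounded below, the averages $s^k$ of the iterates approach the solutions and $f(s^k)-f^*=o(1/k)$. He also related the algorithm to quadratic penalty methods. \citet{lm} gave the corresponding statement for updates of one uniformly drawn block, and \citet{sj} derived rates for general samplings in the presence of a saddle point. Our starting point is \citet{bilenne}, who treats composite objectives, arbitrary samplings and matrix stepsizes. Without a multiplier, his Theorem~2.1 bounds the residual by $O(1/k)$ almost surely and by $o(1/k)$ in expectation. His Theorem~2.2 gives $O(1/k^2)$ and $o(1/k^2)$ for an accelerated version under strong convexity.

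These bounds do not say how fast the algorithm is on a given problem, and they give no rate for the objective. We settle both points for constant stepsizes. On every compatible problem with a bounded solution set and no multiplier, almost surely,
\[
\frac{f(s^k)-f^*}{f(\bar s^k)-f^*}\longrightarrow1,
\]
where $\bar s^k$ is the averaged iterate of the \emph{exact} method of multipliers with the same dual stepsize. The same is true of the averaged objective gap. To first order, a proximal gradient step on a random block thus achieves as much as a full minimization of the augmented Lagrangian. No growth condition or algebraic structure is assumed. We also sharpen the accelerated theorem, and we prove convergence for both versions without compatibility and without a lower bound on $G$.

Incompatible problems have been studied for Douglas--Rachford splitting by \citet{bm}, and for the method of multipliers by \citet{act}. \citet{adll} and \citet{ppr} use diverging primal-dual and coordinate iterates to detect infeasibility. We know of no earlier result of the above form, even for $p=1$.

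Our proof compares the random iterates with a moving deterministic point. The primal iterates of the method of multipliers may oscillate too much to serve as that point. The main new step (Lemma~\ref{lem:path}) reschedules them by doubly stochastic matrices, so that they vary little while the multipliers hardly change. The resulting error is negligible because of the length bound for self-contracted curves \citep{mp,dddl}.

\subsection*{Notation}
We write $\nm{x}_M^2=\ip{Mx}{x}$. The relation $a_k\sim b_k$ means $a_k/b_k\to1$, and $a_k\asymp b_k$ means that this ratio eventually lies between two positive constants. The letters $c,C$ denote positive deterministic constants that do not depend on the iteration. The Lagrangian is $L(x,y)=G(x)+\ip{y}{Ax-b}$ and the dual function is $d(y)=\inf_xL(x,y)$.

\section{Algorithm and main results}

The following assumptions are in force throughout.

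\begin{assumption}
Each $g_i$ is proper and lower semicontinuous, and $g_i-\frac12\nm{\cdot}^2_{\Upsilon_i}$ is convex for some $\Upsilon_i\succeq0$. Each $h_i:\R^{n_i}\to\R$ is convex and differentiable, and for some $\Lambda_i\succeq0$,
\[
h_i(z')\le h_i(z)+\ip{\nabla h_i(z)}{z'-z}+\tfrac12\nm{z'-z}^2_{\Lambda_i}\qquad(z,z'\in\dom g_i).
\]
\end{assumption}

\begin{assumption}
The solution set $\Sol$ of \eqref{Pp} is nonempty and bounded.
\end{assumption}

Set $g=\sum_ig_i$, $h=\sum_ih_i$, $\Upsilon=\diag(\Upsilon_i)$ and $\Lambda=\diag(\Lambda_i)$. Fix $x^*\in\Sol$ and let $G^*=G(x^*)$, $f^*=f(x^*)$ and $v=Ax^*-b$. The vector $v$ is the element of least norm of the convex set $A\dom G-b$, so it does not depend on $x^*$. We have
\begin{equation}\label{q}
f(x)-f^*=q(x)+\tfrac12\nm{A(x-x^*)}^2,\qquad q(x):=\ip{v}{A(x-x^*)},
\end{equation}
with $q\ge0$ on $\dom G$. As $\dom G$ is a product, each term $q_i(x_i)=\ip{v}{A_i(x_i-x_i^*)}$ is nonnegative on $\dom G_i$. Compatibility means that $A^\top v=0$, that is, $q\equiv0$. A \emph{Lagrange multiplier} is a vector $y^*$ such that $G(x)+\ip{y^*}{A(x-x^*)}\ge G^*$ for all $x$. For compatible problems this is the notion used by \citet{bilenne}, since $A^\top A$ and $A^\top$ have the same range.

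Let $B^0,B^1,\dots$ be independent, identically distributed subsets of $\{1,\dots,p\}$ with $\pi_i=\PP(i\in B^k)>0$. Let $U^k$ be the coordinate projection onto the blocks in $B^k$, and put
\[
P=\diag(\pi_i^{-1}I_{n_i}),\qquad \Xi=\E[U^kPA^\top APU^k].
\]

\medskip\noindent\textbf{Algorithm 1} \citep{bilenne}. Choose $\sigma_k>0$, $T^k=\diag(T_i^k)\succ0$ and $x^0\in\dom G$. Set $y^0=\sigma_0(Ax^0-b)$ and, for $k\ge0$,
\begin{align*}
\hx^{k+1}&=\argmin_x\Big\{g(x)+\ip{\nabla h(x^k)+A^\top y^k}{x}+\tfrac12\nm{x-x^k}^2_{PT^k}\Big\},\\
x^{k+1}&=x^k+U^k(\hx^{k+1}-x^k),\\
y^{k+1}&=y^k+\sigma_kAP(x^{k+1}-x^k)+\sigma_{k+1}(Ax^{k+1}-b).
\end{align*}
The first line is separable, and only its blocks $i\in B^k$ are computed.
\medskip

With $W_k=\sigma_k(P^2T^k+(P-I)\Upsilon)$, Bilenne's stepsize conditions read
\begin{equation}\label{C}
\sigma_k\Xi+\Lambda\preceq PT^k,\qquad W_{k+1}\preceq W_k+\sigma_k\Upsilon .
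\end{equation}
We always assume \eqref{C} and $t_k:=\sum_{l<k}\sigma_l\to\infty$.

Two deterministic objects describe the rates. The first is the method of multipliers,
\begin{equation}\label{alm}
\bx^{k+1}\in\argmin_x\{L(x,\by^k)+\sigma_kf(x)\},\qquad \by^{k+1}=\by^k+\sigma_k(A\bx^{k+1}-b),\qquad\by^0=0,
\end{equation}
to which we attach the quantities
\[
r_k=\sqrt{2(f(\bx^k)-f^*)},\qquad \ell_k=2+\sum_{l=1}^k\sigma_{l-1}r_l .
\]
We shall see that $\ell_k=o(\sqrt{t_k})$. The second is the penalty problem. For $t>0$, let $x_t$ minimize $G+tf$, and define
\[
\rho(t)=f(x_t)-f^*,\qquad \delta(t)=G^*-\min_x\{G(x)+t(f(x)-f^*)\}.
\]
All these minimizers exist by Lemma~\ref{lem:compact}. Their images under $A$ and $G$ are unique, because the penalty is strictly convex in $Ax$.

\subsection*{Constant stepsize.}
If $\sigma_k\equiv\sigma$ and $T^k\equiv T$, then \eqref{C} reduces to $\sigma\Xi+\Lambda\preceq PT$. The parameters of \citet[Theorem~2.1]{bilenne} satisfy this inequality strictly. Let $s^k=\frac1k\sum_{l=1}^kx^l$ and $\bar s^k=\frac1k\sum_{l=1}^k\bx^l$.

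\begin{theorem}[Constant stepsize]\label{thm:const}
Let $\sigma\Xi+\Lambda\preceq PT$. The following statements hold almost surely.
\begin{enumerate}[(i)]
\item If a Lagrange multiplier exists and $\sigma\Xi+\Lambda\prec PT$, then $(x^k)$ and $(s^k)$ converge to a point of $\Sol$, and $\nm{A(s^k-x^*)}^2=O(1/k^2)$.
\item In all cases, $\dist(s^k,\Sol)\to0$, $G(s^k)\to G^*$, and
\[
\nm{A(s^k-\bar s^k)}=O\Big(\frac{\ell_k^{2/3}\log\ell_k}{k}\Big),\qquad \nm{A(s^k-x^*)}^2=O\Big(\frac{\ell_k^2}{k^2}\Big)=o\Big(\frac1k\Big).
\]
The last estimate also holds in expectation.
\item If the problem is compatible and has no Lagrange multiplier, then
\begin{equation}\label{equiv}
f(s^k)-f^*\sim f(\bar s^k)-f^*,\qquad \sum_{l=1}^k\big(G^*-G(x^l)\big)\sim\sum_{l=1}^k\big(G^*-G(\bx^l)\big).
\end{equation}
Moreover,
\begin{equation}\label{twosided}
\frac14-o(1)\le\frac{f(s^k)-f^*}{\rho(\sigma k)}\le16+o(1),\qquad 1-o(1)\le\frac{G^*-G(s^k)}{\delta(\sigma k)}\le17+o(1).
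\end{equation}
\end{enumerate}
\end{theorem}

Part (iii) is the main result. The right-hand sides of \eqref{equiv} depend only on $G$, $A$, $b$ and $\sigma$. The sampling, the preconditioner and the starting point affect only the lower-order terms, and hence the time at which the equivalence sets in. Together with Lemma~\ref{lem:length}, the theorem also gives a dichotomy for compatible problems: $k^2(f(s^k)-f^*)$ is almost surely bounded if a multiplier exists, and almost surely tends to infinity if none does. Parts (i) and (ii) do not require compatibility. We do not claim that the exponent $2/3$ is optimal.

\subsection*{Decreasing stepsizes.}
For $\Upsilon\succ0$ we consider parameters that satisfy \eqref{C} and
\begin{equation}\label{acc}
c(k+1)\le\sigma_k\le C(k+1),\qquad T^k\succeq c(k+1)I.
\end{equation}
Such parameters are given in Section~\ref{sec:acc}. The appropriate average is now
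\[
w^k=\frac1{t_k}\sum_{l<k}\sigma_l\big(x^l+P(x^{l+1}-x^l)\big),
\]
which is the sequence on which Bilenne's analysis is carried out.

\begin{theorem}[Strong convexity]\label{thm:acc}
Let $\Upsilon\succ0$ and assume \eqref{C} and \eqref{acc}.
\begin{enumerate}[(i)]
\item Almost surely, $x^k\to x^*$ and $\nm{A(w^k-x^*)}^2=o(1/k^2)$. Furthermore,
\[
\E\nm{x^k-\bx^k}^2=O(\ell_k^2/k^2),\qquad \E\nm{A(w^k-x^*)}^2=O(\ell_k^2/k^4),
\]
and both bounds hold almost surely with an extra factor $\log^2\ell_k$.
\item If the problem is compatible and has no Lagrange multiplier, then
\[
\E\nm{x^k-x^*}^2=O(\delta(t_k)),\qquad 0<\limsup_{k\to\infty}\frac{\E[f(w^k)-f^*]}{\rho(t_k)}<\infty .
\]
\end{enumerate}
\end{theorem}

This is less precise than Theorem~\ref{thm:const}: the lower bound holds in expectation along a subsequence, and we prove no analogue of \eqref{equiv}. The rates for $f(x^k)$ that \citet{bilenne} states when a multiplier exists are neither used nor rederived here.

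\section{Convergence analysis}

\subsection{Properties of the method of multipliers}

We start with a standard consequence of the boundedness of $\Sol$.

\begin{lemma}\label{lem:compact}
For all $y$ and $t>0$, the function $L(\cdot,y)+tf$ has compact sublevel sets. If $A(z^k-x^*)\to0$ and $\limsup G(z^k)\le G^*$, then $\dist(z^k,\Sol)\to0$ and $G(z^k)\to G^*$.
\end{lemma}

\begin{proof}
If a sublevel set of this closed convex function were unbounded, the function would be nonincreasing along a ray $x^*+\R_{\ge0}z$ with $z\ne0$ \citep[Section~8]{rock70}. Since $G$ has an affine minorant, this forces $Az=0$. The ray would then lie in $\Sol$, which is impossible. In the second claim, $(z^k)$ is therefore bounded. By lower semicontinuity, its cluster points lie in $\Sol$ and $\liminf G(z^k)\ge G^*$.
\end{proof}

For $k\ge1$, the point $\bx^k$ minimizes $L(\cdot,\by^k)$. Put
\[
\bu^k=A\bx^k-b,\qquad d_k=d(\by^k),\qquad\varepsilon_k=L(x^*,\by^k)-d_k,\qquad\zeta^k=\by^k-t_kv,
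\]
and $\zeta^0=0$. By \eqref{q},
\begin{equation}\label{rk}
\nm{\bu^k-v}\le r_k,\qquad 0\le q(\bx^k)\le\tfrac12r_k^2,\qquad \sum_{l=1}^k\nm{\zeta^l-\zeta^{l-1}}\le\ell_k .
\end{equation}
The next lemma expresses that \eqref{alm} is a proximal point method on the dual \citep{rock76}. Its convergence statements are essentially known; see \citet{guler} and, for infeasible problems, \citet{act}.

\begin{lemma}\label{lem:alm}
The sequences $(r_k)$ and $(\varepsilon_k)$ are nonincreasing and tend to $0$. For $k\ge1$,
\begin{gather}
0\le d_{k+1}-d_k-\sigma_k\nm{v}^2\le\sigma_kr_k^2,\label{dinc}\\
\nm{\bx^{k+1}-\bx^k}_\Upsilon^2\le\tfrac12\sigma_k(r_k^2-r_{k+1}^2),\qquad\nm{\bx^k-x^*}_\Upsilon^2\le2\varepsilon_k.\label{xinc}
\end{gather}
Moreover $\sum_k\sigma_{k-1}r_k^2<\infty$, $t_kr_k^2\to0$, $\ell_k=o(\sqrt{t_k})$, $\dist(\bx^k,\Sol)\to0$ and $G(\bx^k)\to G^*$.
\end{lemma}

\begin{proof}
We have $L(x,\by^k)\ge d_k+\frac12\nm{x-\bx^k}^2_\Upsilon$ for all $x$. The choice $x=x^*$ gives the second part of \eqref{xinc}. Using this inequality at index $k$ with $x=\bx^{k+1}$, and at index $k+1$ with $x=\bx^k$, we get
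\[
\sigma_k\nm{\bu^{k+1}}^2+\tfrac12\nm{\bx^{k+1}-\bx^k}^2_\Upsilon\le d_{k+1}-d_k\le\sigma_k\ip{\bu^{k+1}}{\bu^k}-\tfrac12\nm{\bx^{k+1}-\bx^k}^2_\Upsilon .
\]
As $r_k^2=\nm{\bu^k}^2-\nm v^2$, this yields the first part of \eqref{xinc}, the monotonicity of $r_k$, and \eqref{dinc}. It also yields
\[
\varepsilon_k-\varepsilon_{k+1}\ge\sigma_k\ip{\bu^{k+1}}{\bu^{k+1}-v}\ge\tfrac12\sigma_kr_{k+1}^2 .
\]
Since $\varepsilon_k\ge0$, the tails $R_j=\sum_{l>j}\sigma_{l-1}r_l^2$ tend to $0$, and so does $r_k$. For $k>j$ we have $(t_k-t_j)r_k^2\le R_j$ and $\ell_k\le\ell_j+\sqrt{t_kR_j}$. Hence $t_kr_k^2\to0$ and $\ell_k=o(\sqrt{t_k})$. Finally,
\begin{equation}\label{Gbar}
G^*-G(\bx^k)=\varepsilon_k+t_kq(\bx^k)+\ip{\zeta^k}{\bu^k-v}.
\end{equation}
The last two terms tend to $0$ by \eqref{rk}. Lemma~\ref{lem:compact} thus applies to $(\bx^k)$, and \eqref{Gbar} then shows that $\varepsilon_k\to0$.
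\end{proof}

\subsection{Duality and growth of the multipliers}

A finite sequence $z^0,\dots,z^k$ in $\R^m$ is \emph{self-contracted} if $\nm{z^l-z^j}\le\nm{z^{l-1}-z^j}$ whenever $1\le l\le j\le k$. We use the following theorem of \citet{dddl}, which builds on \citet{mp}; see also \citet{bd}. \emph{There is a constant $C_m$, depending only on $m$, such that every self-contracted sequence satisfies}
\begin{equation}\label{sc}
\sum_{l=1}^k\nm{z^l-z^{l-1}}\le C_m\operatorname{diam}\{z^0,\dots,z^k\}.
\end{equation}
Part (c) below is a version of the classical comparison between many small proximal steps and a single large one.

\begin{lemma}\label{lem:length}
Let the problem be compatible and set $Y_k=\nm{\zeta^k}$.
\begin{enumerate}[(a)]
\item $Y_k\le\ell_k\le2+2C_mY_k$.
\item The sequence $(\ell_k)$ is bounded if and only if a Lagrange multiplier exists.
\item For $k\ge1$ and $t=t_k$,
\[
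\tfrac12t^2\rho(t)\le Y_k^2\le32\,t^2\rho(t),\qquad\max\{\varepsilon_k,\,t\rho(t)\}\le\delta(t)\le\varepsilon_k+\frac{Y_k^2}{2t}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi(y)=G^*-\inf_x\{G(x)+\ip{y}{A(x-x^*)}\}$. This function is closed, convex and nonnegative, and its zeros are the multipliers. Put $a^l=\bu^l-v$. Since $A^\top v=0$,
\[
\nm{a^l}=r_l,\qquad\zeta^l-\zeta^{l-1}=\sigma_{l-1}a^l,\qquad\varphi(\zeta^l)=\varepsilon_l,\qquad-a^l\in\partial\varphi(\zeta^l).
\]
Expanding the square, we obtain for all $y$ and $l\ge1$
\begin{equation}\label{evi}
\nm{\zeta^{l-1}-y}^2\ge\nm{\zeta^l-y}^2+\sigma_{l-1}^2r_l^2+2\sigma_{l-1}(\varepsilon_l-\varphi(y)).
\end{equation}

(a) The choice $y=\zeta^j$ with $j\ge l$ shows that $\zeta^0,\dots,\zeta^k$ is self-contracted. In particular it lies in the ball of radius $Y_k$ around $\zeta^k$. Its length is $\ell_k-2$, and \eqref{sc} applies.

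(b) If $(\ell_k)$ is bounded, then $\zeta^k$ converges, and its limit is a zero of $\varphi$ because $\varepsilon_k\to0$. Conversely, if $\varphi(y^*)=0$, then $Y_k\le2\nm{y^*}$ by \eqref{evi}.

(c) Let $y_t=tA(x_t-x^*)$, so that $\nm{y_t}^2=2t^2\rho(t)$. The point $x_t$ minimizes $G+\ip{y_t}{A\,\cdot}$. Hence $-y_t/t\in\partial\varphi(y_t)$ and
\[
\delta(t)=\varphi(y_t)+\frac{\nm{y_t}^2}{2t}=\min_y\Big\{\varphi(y)+\frac{\nm y^2}{2t}\Big\}.
\]
This gives $t\rho(t)\le\delta(t)\le\varepsilon_k+Y_k^2/(2t)$. Summing \eqref{evi} at $y=y_t$, we find
\[
\nm{y_t}^2\ge\nm{\zeta^k-y_t}^2+2t(\varepsilon_k-\varphi(y_t))\ge\nm{\zeta^k-y_t}^2-2\ip{y_t}{\zeta^k-y_t}.
\]
The first inequality gives $\varepsilon_k\le\delta(t)$. The two together give $\nm{\zeta^k-2y_t}^2\le2\nm{y_t}^2$, so $Y_k\le4\nm{y_t}$.

For the reverse bound, \eqref{evi} at $y=\zeta^{l-1}$ shows that $\varepsilon_{l-1}-\varepsilon_l\ge\sigma_{l-1}r_l^2$ for $l\ge2$. Thus $\varepsilon_l-\varepsilon_k\ge(t-t_l)r_k^2$ for $1\le l\le k$. Summing \eqref{evi} at $y=\zeta^k$ now yields
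\[
Y_k^2\ge r_k^2\sum_{l=1}^k\big(\sigma_{l-1}^2+2\sigma_{l-1}(t-t_l)\big)=t^2r_k^2 .
\]
Monotonicity of $\partial\varphi$ gives $\ip{y_t-ta^k}{y_t-\zeta^k}\le0$. So $y_t$ lies in the ball with diameter $[ta^k,\zeta^k]$. Both endpoints have norm at most $Y_k$, whence $\nm{y_t}\le2Y_k$.
\end{proof}

\subsection{Main descent argument}

Let $\E_k$ denote expectation given $B^0,\dots,B^{k-1}$. Each iterate takes finitely many values and $x^k,\hx^k\in\dom G$, so integrability is not an issue. Set $\lambda^k=y^k-\sigma_k(Ax^k-b)$. Then $\lambda^0=0$ and $\lambda^{k+1}=y^k+\sigma_kAP(x^{k+1}-x^k)$. Since $\E[PU^k]=I$,
\begin{equation}\label{lambda}
\lambda^k=t_k(Aw^k-b),\qquad\E_k\lambda^{k+1}=\lambda^k+\sigma_k(A\hx^{k+1}-b).
\end{equation}

A \emph{path} is a finite or infinite deterministic sequence $(\tx^k,\ty^k)_{k\ge0}$ such that
\[
\tx^k\in\dom G,\qquad\tx^0=\tx^1,\qquad\ty^{k+1}=\ty^k+\sigma_k(A\tx^{k+1}-b).
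\]
We measure the distance from the algorithm to a path by
\[
D_k=\nm{x^k-\tx^k}^2_{W_k}+\nm{\lambda^k-\ty^k}^2 .
\]
For a fixed comparison point, estimates of the following type are standard \citep{cers,lm,afc,bilenne}.

\begin{lemma}\label{lem:descent}
For every path,
\begin{multline}\label{descent}
\E_kD_{k+1}+2\sigma_k\big[L(\hx^{k+1},\ty^{k+1})-L(\tx^{k+1},\ty^{k+1})\big]+\sigma_k^2\nm{A(x^k-\tx^{k+1})}^2\\
+\sigma_k\nm{\hx^{k+1}-x^k}^2_{PT^k-\Lambda-\sigma_k\Xi}\le\nm{x^k-\tx^{k+1}}^2_{W_k}+\nm{\lambda^k-\ty^k}^2 .
\end{multline}
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_k$, $Q=PT^k$, $x=\tx^{k+1}$, $\hx=\hx^{k+1}$ and $\Delta=\hx-x^k$. The function minimized by $\hx$ is strongly convex with modulus $Q+\Upsilon$, and $h(\hx)-h(x)\le\ip{\nabla h(x^k)}{\hx-x}+\frac12\nm\Delta^2_\Lambda$. Therefore
\begin{equation}\label{prox}
2\big[G(\hx)-G(x)+\ip{y^k}{A(\hx-x)}\big]+\nm\Delta^2_{Q-\Lambda}\le\nm{x^k-x}_Q^2-\nm{\hx-x}^2_{Q+\Upsilon}.
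\end{equation}
For block diagonal $M$ we have $\E_k\nm{x^{k+1}-x}^2_{PM}=\nm{\hx-x}^2_M+\nm{x^k-x}^2_{(P-I)M}$. Take $M=Q+\Upsilon$. Then $\sigma$ times the right-hand side of \eqref{prox} equals
\[
\nm{x^k-x}^2_{W_k}-\E_k\nm{x^{k+1}-x}^2_{W_k+\sigma\Upsilon}\le\nm{x^k-x}^2_{W_k}-\E_k\nm{x^{k+1}-x}^2_{W_{k+1}} .
\]
Next let $z=y^k-\ty^{k+1}=\lambda^k-\ty^k+\sigma A(x^k-x)$. Since $\lambda^{k+1}-\ty^{k+1}=z+\sigma APU^k\Delta$,
\begin{align*}
\E_k\nm{\lambda^{k+1}-\ty^{k+1}}^2&=\nm z^2+2\sigma\ip{z}{A\Delta}+\sigma^2\nm\Delta_\Xi^2\\
&=\nm{\lambda^k-\ty^k}^2+2\sigma\ip{z}{A(\hx-x)}-\sigma^2\nm{A(x^k-x)}^2+\sigma^2\nm\Delta^2_\Xi .
\end{align*}
Adding this identity to $\sigma$ times \eqref{prox} proves the claim.
\end{proof}

Up to a horizon $K$, the quality of a path is described by its variation and its cumulated gap,
\[
V=\sum_{k<K}\nm{\tx^{k+1}-\tx^k}_{W_k},\qquad\Gamma=\sum_{k=1}^K\sigma_{k-1}\big[L(\tx^k,\ty^k)-d(\ty^k)\big].
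\]
The use of an integrated duality gap to assess an approximate trajectory comes from the theory of gradient flows \citep{be,nsv}.

\begin{lemma}\label{lem:max}
Suppose that $\Gamma<\infty$ and let $H=3(D_0+V^2+2\Gamma)$. Then, for all $z>0$,
\[
\E D_K+2\sum_{k=1}^K\sigma_{k-1}\E\big[L(\hx^k,\ty^k)-d(\ty^k)\big]\le H,\qquad\PP\Big(\max_{k\le K}D_k\ge z\Big)\le\frac Hz .
\]
\end{lemma}

\begin{proof}
Let $a_k=\nm{\tx^{k+1}-\tx^k}_{W_k}$ and $\gamma_k=2\sigma_k[L(\tx^{k+1},\ty^{k+1})-d(\ty^{k+1})]$. Define $\hat\gamma_k$ in the same way with $\hx^{k+1}$ in place of $\tx^{k+1}$. Both gaps are nonnegative. By \eqref{descent},
\[
\E_kD_{k+1}+\hat\gamma_k\le(\sqrt{D_k}+a_k)^2+\gamma_k\le(1+a_k/V)(D_k+a_kV)+\gamma_k,
\]
where $a_k/V=0$ if $V=0$. The products $\Pi_k=\prod_{l<k}(1+a_l/V)$ lie in $[1,3]$. It follows that
\[
X_k=\frac{D_k}{\Pi_k}+\sum_{l<k}\frac{\hat\gamma_l}{\Pi_{l+1}}+\sum_{l=k}^{K-1}(a_lV+\gamma_l)\qquad(0\le k\le K)
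\]
is a nonnegative supermartingale with $X_0=H/3$. Use $\E X_K\le X_0$ and the maximal inequality.
\end{proof}

The next lemma turns such tail bounds into almost sure rates.

\begin{lemma}\label{lem:bc}
Let $(Z_k)$ be a nondecreasing sequence of nonnegative random variables, and let $\alpha>0$. If $\PP(Z_k\ge z)\le C\ell_k^\alpha/z$ for all $k$ and $z>0$, then $Z_k=O(\ell_k^\alpha\log^2\ell_k)$ almost surely.
\end{lemma}

\begin{proof}
By monotonicity, $Z^{(j)}=\sup\{Z_k:\ell_k\le2^j\}$ satisfies $\PP(Z^{(j)}>z)\le C2^{\alpha j}/z$. So it is almost surely finite. By the Borel--Cantelli lemma, $Z^{(j)}\le j^22^{\alpha j}$ for all large $j$. Take $j=\lceil\log_2\ell_k\rceil$.
\end{proof}

\subsection{Rescheduling the method of multipliers}

The path \eqref{alm} has $\Gamma=0$, but without strong convexity we have no useful bound on its variation. We now accept a positive gap in exchange for a small variation.

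\begin{lemma}\label{lem:path}
Let the stepsizes be constant. For every $K\ge1$ and $\theta>\sigma r_1$ there is a path up to $K$, with $\tx^0=\bx^1$ and $\ty^0=0$, such that:
\begin{enumerate}[(a)]
\item each $\tx^k$ is a convex combination of $\bx^1,\dots,\bx^K$, and $\sum_{k=1}^KF(\tx^k)\le\sum_{k=1}^KF(\bx^k)$ for every convex function $F$;
\item $\nm{\ty^k-\by^k}\le\theta$ for $k\le K$, and $\ty^K=\by^K$;
\item $V\le C(1+\ell_K/\theta)$, with $C$ independent of $K$ and $\theta$;
\item $\Gamma\le\theta\ell_K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $\tx^1=\bx^1$. Give each index $k\in\{2,\dots,K\}$ the weight $\sigma r_{k-1}/\theta<1$. The total weight is at most $\ell_K/\theta$. Cut these indices, from left to right, into maximal consecutive windows of weight at most $1$. Two adjacent windows together weigh more than $1$, so there are at most $1+2\ell_K/\theta$ windows.

Consider a window $\{a+1,\dots,a+N\}$, with weights $\omega_j=\sigma r_{a+j-1}/\theta$. These are nonincreasing and sum to at most $1$. Let $J$ be the number of indices with $\omega_j>1/N$, so that $J<N$. For $0\le l\le N$ define
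\[
c_{lj}=\min\{1,l\omega_j\}\quad(1\le j\le J),\qquad c_{lj}=\frac{l-\sum_{i\le J}c_{li}}{N-J}\quad(J<j\le N).
\]
One may think of $c_{lj}$ as the fraction of step $j$ that has been carried out by time $l$. By construction $c_{0j}=0$, $c_{Nj}=1$ and $\sum_jc_{lj}=l$. We need three further properties.

First, put $c'_{lj}=c_{lj}-c_{l-1,j}$. For $j\le J$ this number lies in $[0,\omega_j]$ and is nonincreasing in $l$. For $j>J$ it is therefore nonnegative and nondecreasing in $l$. So $(c'_{lj})_{1\le l,j\le N}$ is doubly stochastic, and each of its columns is monotone.

Second, $c_{lj}\ge l/N$ for $j\le J$, and hence $c_{lj}\le l/N$ for $j>J$. Consequently
\begin{equation}\label{mono}
1\ge c_{l1}\ge\dots\ge c_{lN}\ge0 .
\end{equation}

Third,
\begin{equation}\label{delay}
\omega_j\sum_{l=1}^N(1-c_{lj})\le1 .
\end{equation}
Indeed, for $j\le J$ the sum has at most $1/\omega_j$ nonzero terms, and for $j>J$ we have $N\omega_j\le1$.

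We define $\tx^{a+l}=\sum_jc'_{lj}\bx^{a+j}$ for $1\le l\le N$. By induction over the windows, $\ty$ and $\by$ agree at the end of each window, and
\begin{equation}\label{ytilde}
\ty^{a+l}=\by^a+\sum_jc_{lj}(\by^{a+j}-\by^{a+j-1}).
\end{equation}

(a) This follows from double stochasticity and Jensen's inequality.

(b) Since $\sum_j(\mathbf 1_{j\le l}-c_{lj})=0$, we have
\[
\by^{a+l}-\ty^{a+l}=\sigma\sum_j(\mathbf 1_{j\le l}-c_{lj})(\bu^{a+j}-v).
\]
The norm of this vector is at most $\sigma\sum_jr_{a+j}\le\theta$.

(c) The columns are monotone, so
\[
\sum_{l=1}^{N-1}\sum_j|c'_{l+1,j}-c'_{lj}|=\sum_j|c'_{Nj}-c'_{1j}|\le2 .
\]
Counting the jump at its entrance, a window contributes at most $4\sup_k\nm{\bx^k}_{W_0}$ to $V$. This supremum is finite by Lemma~\ref{lem:alm}.

(d) Every path with $\ty^0=0$ satisfies
\[
\sigma\sum_{k=1}^KL(\tx^k,\ty^k)=\tfrac12\nm{\ty^K}^2+\sigma\sum_{k=1}^K(G+\sigma f)(\tx^k).
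\]
By (a) and (b), the right-hand side is at most its value for the path \eqref{alm}, which is $\sigma\sum_{k=1}^Kd_k$. Hence $\Gamma\le\sigma\sum_{k=1}^K(d_k-d(\ty^k))$, and the term $k=1$ vanishes.

By \eqref{mono} and \eqref{ytilde}, the point $\ty^{a+l}$ is a convex combination of $\by^a,\dots,\by^{a+N}$. Concavity of $d$ gives $d(\ty^{a+l})\ge d_a+\sum_jc_{lj}(d_{a+j}-d_{a+j-1})$. Using $\sum_j(\mathbf 1_{j\le l}-c_{lj})=0$ again, and then \eqref{dinc}, we get
\[
d_{a+l}-d(\ty^{a+l})\le\sum_j(\mathbf 1_{j\le l}-c_{lj})\big(d_{a+j}-d_{a+j-1}-\sigma\nm v^2\big)\le\frac{\theta^2}{\sigma}\sum_j(1-c_{lj})\,\omega_j^2 .
\]
By \eqref{delay}, the window contributes at most $\theta^2\sum_j\omega_j$ to the bound on $\Gamma$. Summing over the windows gives $\Gamma\le\theta\ell_K$.
\end{proof}

\section{Decreasing stepsizes under strong convexity}\label{sec:acc}

Let $\Upsilon\succ0$, and take $\alpha>0$ and $\kappa\ge0$ with $\alpha\Xi\preceq P^{-1}\Upsilon$ and $\Lambda\preceq\kappa P^{-1}\Upsilon$. The parameters
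\[
T^k=P^{-2}\Upsilon/\tau_k,\qquad\sigma_k=\alpha(1/\tau_k-\kappa)
\]
satisfy the first condition in \eqref{C}. \citet[Section~4]{bilenne} constructs stepsizes $\tau_k\sim2/k$ that meet the second one, and \eqref{acc} then holds. Substitution shows that the simpler choice $1/\tau_k=2\kappa+\max_i\pi_i^{-1}+k/3$ is admissible too.

Under \eqref{C} and \eqref{acc} we have $t_k\asymp k^2$ and
\begin{equation}\label{W}
ct_kI\preceq W_k\preceq W_0+t_k\Upsilon\preceq Ct_k\Upsilon\qquad(k\ge1).
\end{equation}
In this regime we compare the algorithm with \eqref{alm} directly.

\begin{lemma}\label{lem:accvar}
Under the hypotheses of Theorem~\ref{thm:acc}, the path $(\bx^k,\by^k)$ with $\bx^0:=\bx^1$ satisfies $V\le C\ell_K$ for every horizon $K$. Moreover $\sum_j4^{-j}\ell_{2^j}^2<\infty$.
\end{lemma}

\begin{proof}
By \eqref{W}, \eqref{xinc} and the arithmetic-geometric mean inequality,
\[
\nm{\bx^{k+1}-\bx^k}_{W_k}\le C\sqrt{t_k(r_k-r_{k+1})\,\sigma_kr_k}\le C\big[t_k(r_k-r_{k+1})+\sigma_{k-1}r_k\big]\qquad(k\ge1).
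\]
Summation by parts gives $\sum_{k=1}^{K-1}t_k(r_k-r_{k+1})\le\ell_K$, and the first claim follows.

Next let $\beta_i^2=\sum_{2^{i-1}<l\le2^i}\sigma_{l-1}r_l^2$ for $i\ge0$. Then $\sum_i\beta_i^2<\infty$. The Cauchy--Schwarz inequality gives $2^{-j}\ell_{2^j}\le2^{1-j}+C\sum_{i\le j}2^{i-j}\beta_i$. This sequence is square summable by Young's convolution inequality.
\end{proof}

The lower bound comes from a comparison with the penalty problem.

\begin{lemma}\label{lem:lower}
Under the hypotheses of Theorem~\ref{thm:acc}(ii), the vectors $m^k=\E\lambda^k-t_kv$ satisfy $\limsup_k\nm{m^k}/\ell_k>0$.
\end{lemma}

\begin{proof}
Fix $K\ge1$, and let $t=t_K$ and $a=A(x_t-x^*)$. Consider the path $\tx^k=x_t$, $\ty^k=t_k(a+v)$. Since $G(x_t)+t_1(f(x_t)-f^*)\le G^*$, Lemma~\ref{lem:compact} bounds $x_t$, and hence $D_0$, uniformly in $K$. As $x_t$ minimizes $G+t\ip{a}{A\,\cdot}$ and $A^\top v=0$,
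\[
L(\hx^{k+1},\ty^{k+1})-L(x_t,\ty^{k+1})\ge-(t-t_{k+1})\ip{a}{A(\hx^{k+1}-x_t)} .
\]
Put $e^k=m^k-t_ka$. By \eqref{lambda}, $e^0=0$ and $\sigma_k\E A(\hx^{k+1}-x_t)=e^{k+1}-e^k$. We sum the expectation of \eqref{descent} over $k<K$ and use
\[
\sum_{k<K}(t-t_{k+1})(e^{k+1}-e^k)=\sum_{k<K}\sigma_ke^k .
\]
This yields $-\sum_{k<K}\sigma_k\ip{a}{e^k}\le C$. Thus, for $K\ge2$,
\[
t\nm a\max_{k<K}\nm{m^k}\ge\nm a^2\sum_{k<K}\sigma_kt_k-C\ge c\,t^2\nm a^2-C .
\]
By Lemma~\ref{lem:length}, $t\nm a\asymp\ell_K\to\infty$. So $\max_{k<K}\nm{m^k}\ge c\ell_K$ for large $K$. Since $(\ell_k)$ is nondecreasing and unbounded, this rules out $\nm{m^k}=o(\ell_k)$.
\end{proof}

\section{Examples and an optimal transport problem}

In this section the stepsizes are constant.

\subsection*{An explicit equivalent.}
Let $0<\alpha<1$, let $G_i(x_i)=-x_i^\alpha/\alpha$ with domain $[0,1]$, and impose $\sum_ix_i=0$. The solution is $0$ and there is no multiplier, so $\by^k$ increases to infinity. For large $k$ we have $\by^k-\by^{k-1}=\sigma p(\by^k)^{-1/(1-\alpha)}$. With $\beta=(2-\alpha)/(1-\alpha)$, this gives $(\by^k)^\beta-(\by^{k-1})^\beta\to\beta\sigma p$. By Theorem~\ref{thm:const}, for every sampling and every admissible $T$,
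\[
f(s^k)\sim\tfrac12(\beta p)^{2/\beta}(\sigma k)^{-2/(2-\alpha)}\qquad\text{almost surely.}
\]
Every exponent strictly between $1$ and $2$ therefore occurs as the exact rate of some problem.

\subsection*{Semialgebraic problems.}
Suppose that $G$ is semialgebraic, as in second-order cone and semidefinite programming, and that the problem is compatible and has no multiplier. Then $\delta$ is semialgebraic. It is also convex with subgradient $-\rho(t)$ at $t$, so $\rho=-\delta'$ for large $t$. By Lemmas~\ref{lem:alm} and~\ref{lem:length}, $\delta(t_k)\to0$ and $t_k\delta(t_k)\to\infty$. The Puiseux expansion of $\delta$ at infinity thus starts with $ct^{-\gamma}$ for a rational $\gamma\in(0,1)$. By \eqref{twosided}, almost surely,
\[
f(s^k)-f^*\asymp k^{-1-\gamma},\qquad G^*-G(s^k)\asymp k^{-\gamma}.
\]

\subsection*{An overloaded service network.}
In the transport model of \citet[Section~5]{bilenne}, site $j$ chooses a schedule $x_j\in\R^m_{\ge0}$ of total mass at most $\nu_j$, at a convex quadratic cost. The constraint $\sum_jx_j=\mu$ asks that the demand $\mu\in\R^m_{\ge0}$ be served. Suppose that $\sum_i\mu_i>\sum_j\nu_j>0$. The linear system is then consistent but the problem is incompatible, so Bilenne's theorems do not apply.

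Here $A\dom G=\{z\ge0:\sum_iz_i\le\sum_j\nu_j\}$. The projection of $\mu$ onto this set has entries $(\mu_i-\vartheta)_+$, where $\vartheta>0$ solves $\sum_i(\mu_i-\vartheta)_+=\sum_j\nu_j$. The domain is a polytope and the costs are quadratic, so \eqref{Pp} has a multiplier. If $\sigma\Xi+\Lambda\prec PT$, Theorem~\ref{thm:const}(i) shows that the unmodified algorithm converges almost surely to an optimal schedule for these reduced demands.

\appendix
\section{Proofs of Theorems~\ref{thm:const} and~\ref{thm:acc}}

\subsection{Convex case}

Here $t_k=\sigma k$ and $W_k\equiv W\succ0$. Let $\eta^k=t_kA(s^k-\bar s^k)$ and $\eta^0=0$. By \eqref{alm} and \eqref{lambda},
\begin{equation}\label{eta}
\eta^k=\lambda^k-\by^k-\sigma A(P-I)(x^k-x^0),\qquad t_kA(s^k-x^*)=\zeta^k+\eta^k .
\end{equation}
We shall use the following consequence of summation by parts. If $a^0=e^0=0$, then
\begin{equation}\label{abel}
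\Big|\sum_{k=1}^K\ip{a^k}{e^k-e^{k-1}}\Big|\le2\max_{k\le K}\nm{e^k}\sum_{k=1}^K\nm{a^k-a^{k-1}} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
(i) We follow the usual supermartingale argument, as in \citet{lm}, with a drifting multiplier. For $x'\in\Sol$, take the path $\tx^k=x'$, $\ty^k=y^*+t_kv$, and write $D_k(x')$ for its distance. Since $q\ge0$ on $\dom G$, the bracket in \eqref{descent} is at least
\[
G(\hx^{k+1})-G^*+\ip{y^*}{A(\hx^{k+1}-x^*)}\ge0 .
\]
So $D_k(x')$ is a nonnegative supermartingale, and the other terms on the left of \eqref{descent} are almost surely summable. It follows that $x^k$ and $\lambda^k-t_kv$ are bounded, and that
\[
\hx^{k+1}-x^k\to0,\qquad A(x^k-x^*)\to0,\qquad G(\hx^k)\to G^* .
\]
By Lemma~\ref{lem:compact}, all cluster points of $(x^k)$ lie in $\Sol$.

Almost surely, $D_k(x')$ converges for all $x'$ in a countable dense subset of $\Sol$. By taking differences and using density, we see that $\ip{Wx^k}{x'-x''}$ converges for all $x',x''\in\Sol$. If $x'$ and $x''$ are cluster points, this gives $\nm{x'-x''}_W^2=0$. Hence $x^k$ converges, and so does $s^k$. Finally, $t_kA(s^k-x^*)$ is bounded by \eqref{eta}.

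\smallskip
(ii) \emph{The residual.} Fix $K\ge1$ and take the path of Lemma~\ref{lem:path} with $\theta=(1+\sigma r_1)\ell_K^{1/3}$. Then $V\le C\ell_K^{2/3}$ and $\Gamma\le C\ell_K^{4/3}$, so Lemma~\ref{lem:max} holds with $H\le C\ell_K^{4/3}$. The points $\tx^k$ are bounded uniformly in $K$. By Lemma~\ref{lem:path}(b) and \eqref{eta},
\[
\nm{x^k}+\nm{\lambda^k-\by^k}+\nm{\eta^k}\le C\big(\sqrt{D_k}+\ell_K^{1/3}\big)\qquad(k\le K).
\]
Let $M_K$ be the maximum of the left-hand side over $k\le K$. It does not depend on the path and is nondecreasing in $K$. Lemma~\ref{lem:max} gives
\begin{equation}\label{M}
\E\nm{\eta^K}^2\le C\ell_K^{4/3},\qquad\PP(M_K^2\ge z)\le C\ell_K^{4/3}/z,\qquad\E M_K\le C\ell_K^{2/3},
\end{equation}
where the third bound follows by integrating the second. By Lemma~\ref{lem:bc},
\begin{equation}\label{Mas}
M_K=O(\ell_K^{2/3}\log\ell_K)\qquad\text{almost surely.}
\end{equation}
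In view of \eqref{eta} and $\nm{\zeta^k}\le\ell_k=o(\sqrt k)$, this proves all the residual estimates in (ii).

\emph{The objective.} Let $F_k=G+t_kq$ and $\tilde\zeta^k=\ty^k-t_kv$, for the same path. Inserting $d(\ty^k)\le L(\bx^k,\ty^k)$ in Lemma~\ref{lem:max} gives
\[
\sigma\sum_{k=1}^K\E\big[F_k(\hx^k)-F_k(\bx^k)\big]+\sum_{k=1}^K\ip{\tilde\zeta^k}{\sigma\E A(\hx^k-\bx^k)}\le\frac H2 .
\]
By \eqref{lambda}, the vectors $\sigma\E A(\hx^k-\bx^k)$ are the increments of $\E\lambda^k-\by^k$. Lemma~\ref{lem:path}(a), applied to $F(x)=\nm{A(x-x^*)}$, gives $\sum_{k=1}^K\nm{\tilde\zeta^k-\tilde\zeta^{k-1}}\le\ell_K$. Hence \eqref{abel} and \eqref{M} yield
\begin{equation}\label{Fhat}
\sigma\sum_{k=1}^K\E\big[F_k(\hx^k)-F_k(\bx^k)\big]\le C\ell_K^{5/3}.
\end{equation}

We now replace $\hx^k$ by $x^k$. Every real function $\psi$ on $\dom G_i$ satisfies
\[
\E\psi(x_i^k)-\E\psi(\hx_i^k)=(\pi_i^{-1}-1)\big(\E\psi(x_i^{k-1})-\E\psi(x_i^k)\big).
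\]
Applied to $G_i$ and $q_i$, this shows that $\sum_{k=1}^K\E[F_k(x^k)-F_k(\hx^k)]$ equals
\[
\sum_{i=1}^p(\pi_i^{-1}-1)\,\E\Big[G_i(x_i^0)-G_i(x_i^K)+\sigma\sum_{k=0}^{K-1}q_i(x_i^k)-t_Kq_i(x_i^K)\Big].
\]
Each $G_i$ has an affine minorant and each $q_i$ is nonnegative on $\dom G_i$. Moreover, by \eqref{rk} and Lemma~\ref{lem:alm},
\[
\sigma\sum_{k=1}^Kq(x^k)=\sigma\sum_{k=1}^Kq(\bx^k)+\ip{v}{\eta^K}\le C(1+M_K).
\]
The sum over $i$ is therefore at most $C(1+\E M_K)$. So \eqref{Fhat} also holds with $x^k$ in place of $\hx^k$.

To obtain an almost sure bound, consider
\[
Z_K:=\sigma\sum_{k=1}^K\big[L(x^k,\by^k)-d_k\big]=\sigma\sum_{k=1}^K\big[F_k(x^k)-F_k(\bx^k)\big]+\sum_{k=1}^K\ip{\zeta^k}{\eta^k-\eta^{k-1}} .
\]
By its definition, $Z_K$ is nonnegative and nondecreasing. By \eqref{abel} and \eqref{rk}, the last sum is at most $2\ell_KM_K$ in absolute value. Thus $\E Z_K\le C\ell_K^{5/3}$. Markov's inequality, Lemma~\ref{lem:bc} and \eqref{Mas} now give
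\begin{equation}\label{Fas}
\Big|\sum_{k=1}^K\big[F_k(x^k)-F_k(\bx^k)\big]\Big|=O(\ell_K^{5/3}\log^2\ell_K)\qquad\text{almost surely.}
\end{equation}
The right-hand side is $o(K)$, and $F_k(\bx^k)\to G^*$ by Lemma~\ref{lem:alm} and \eqref{rk}. Since $G\le F_k$ and $G$ is convex, we get $\limsup G(s^k)\le G^*$. Lemma~\ref{lem:compact} completes the proof of (ii).

\smallskip
(iii) Now $F_k=G$, and $Y_k\asymp\ell_k\to\infty$ by Lemma~\ref{lem:length}. By \eqref{Mas}, $\nm{\eta^k}=o(Y_k)$ almost surely. Hence
\[
f(s^k)-f^*=\frac{\nm{\zeta^k+\eta^k}^2}{2t_k^2}\sim\frac{Y_k^2}{2t_k^2}=f(\bar s^k)-f^* .
\]
Together with Lemma~\ref{lem:length}(c), this proves the first statements in \eqref{equiv} and \eqref{twosided}.

By \eqref{Gbar} and Lemma~\ref{lem:length}(c),
\[
\sigma\sum_{l=1}^k\big(G^*-G(\bx^l)\big)=\sigma\sum_{l=1}^k\varepsilon_l+\sum_{l=1}^k\ip{\zeta^l}{\zeta^l-\zeta^{l-1}}\ge t_k\varepsilon_k+\tfrac12Y_k^2\ge t_k\delta(t_k).
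\]
The error in \eqref{Fas} is $o(Y_k^2)$, so the second equivalence in \eqref{equiv} follows. By convexity it gives $G^*-G(s^k)\ge(1-o(1))\delta(t_k)$. Conversely, the definition of $\delta$ and the inequality $t_k\rho(t_k)\le\delta(t_k)$ give
\[
G^*-G(s^k)\le\delta(t_k)+t_k(f(s^k)-f^*)\le(17+o(1))\,\delta(t_k).\qedhere
\]
\end{proof}

\subsection{Strongly convex case}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
(i) Take the path $(\bx^k,\by^k)$, for which $\Gamma=0$. By Lemmas~\ref{lem:max} and~\ref{lem:accvar},
\begin{equation}\label{Dacc}
\E D_K\le C\ell_K^2,\qquad\PP\Big(\max_{k\le K}D_k\ge z\Big)\le C\ell_K^2/z .
\end{equation}
By \eqref{W}, \eqref{lambda} and \eqref{rk},
\begin{equation}\label{conv}
\nm{x^k-\bx^k}^2\le CD_k/k^2,\qquad\nm{A(w^k-x^*)}^2\le C(D_k+\ell_k^2)/k^4 .
\end{equation}
The bounds in expectation follow, and Lemma~\ref{lem:bc} gives their almost sure versions.

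Now fix $\epsilon>0$ and apply \eqref{Dacc} with $K=2^j$ and $z=\epsilon4^j$. These probabilities are summable in $j$ by Lemma~\ref{lem:accvar}. As $\epsilon$ is arbitrary, $D_k=o(k^2)$ almost surely. Since $\bx^k\to x^*$ and $\ell_k=o(k)$, the remaining claims follow from \eqref{conv}.

\smallskip
(ii) Lemma~\ref{lem:length} gives $\ell_k^2\asymp t_k^2\rho(t_k)\le t_k\delta(t_k)$ and $\varepsilon_k\le\delta(t_k)$. The upper bounds thus follow from (i) and \eqref{xinc}. By \eqref{lambda} and Jensen's inequality, $\E[f(w^k)-f^*]\ge\nm{m^k}^2/(2t_k^2)$. Lemma~\ref{lem:lower} then gives the lower bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alacaoglu et~al.(2022)]{afc}
Alacaoglu, A., Fercoq, O., Cevher, V., 2022. On the convergence of stochastic primal-dual hybrid gradient. SIAM J. Optim. 32.

\bibitem[Andrews et~al.(2025)]{act}
Andrews, R., Carpentier, J., Taylor, A., 2025. Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms. arXiv:2506.22428.

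\bibitem[Applegate et~al.(2024)]{adll}
Applegate, D., D\'iaz, M., Lu, H., Lubin, M., 2024. Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming. SIAM J. Optim. 34.

\bibitem[Bauschke and Moursi(2020)]{bm}
Bauschke, H.H., Moursi, W.M., 2020. On the behavior of the Douglas--Rachford algorithm for minimizing a convex function subject to a linear constraint. SIAM J. Optim. 30.

\bibitem[Bilenne(2024)]{bilenne}
Bilenne, O., 2024. Parametrization and convergence of a primal-dual block-coordinate approach to linearly-constrained nonsmooth optimization. arXiv:2408.16424.

\bibitem[B\"ohm and Daniilidis(2022)]{bd}
B\"ohm, A., Daniilidis, A., 2022. Ubiquitous algorithms in convex optimization generate self-contracted sequences. J. Convex Anal. 29, 119--128.

\bibitem[Brezis and Ekeland(1976)]{be}
Brezis, H., Ekeland, I., 1976. Un principe variationnel associ\'e \`a certaines \'equations paraboliques. C. R. Acad. Sci. Paris 282.

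\bibitem[Chambolle et~al.(2018)]{cers}
Chambolle, A., Ehrhardt, M.J., Richt\'arik, P., Sch\"onlieb, C.-B., 2018. Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. SIAM J. Optim. 28.

\bibitem[Chambolle and Pock(2011)]{cp}
Chambolle, A., Pock, T., 2011. A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. 40, 120--145.

\bibitem[Daniilidis et~al.(2015)]{dddl}
Daniilidis, A., David, G., Durand-Cartagena, E., Lemenant, A., 2015. Rectifiability of self-contracted curves in the Euclidean space and applications. J. Geom. Anal. 25, 1211--1239.

\bibitem[G\"uler(1991)]{guler}
G\"uler, O., 1991. On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. 29, 403--419.

\bibitem[Luke and Malitsky(2018)]{lm}
Luke, D.R., Malitsky, Y., 2018. Block-coordinate primal-dual method for the nonsmooth minimization over linear constraints. arXiv:1801.04782.

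\bibitem[Malitsky(2017)]{malitsky}
Malitsky, Y., 2017. The primal-dual hybrid gradient method reduces to a primal method for linearly constrained optimization problems. arXiv:1706.02602.

\bibitem[Manselli and Pucci(1991)]{mp}
Manselli, P., Pucci, C., 1991. Maximum length of steepest descent curves for quasi-convex functions. Geom. Dedicata 38, 211--227.

\bibitem[Nochetto et~al.(2000)]{nsv}
Nochetto, R.H., Savar\'e, G., Verdi, C., 2000. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. Comm. Pure Appl. Math. 53, 525--589.

\bibitem[Paeng et~al.(2023)]{ppr}
Paeng, J., Park, J., Ryu, E.K., 2023. Coordinate-update algorithms can efficiently detect infeasible optimization problems. arXiv preprint.

\bibitem[Rockafellar(1970)]{rock70}
Rockafellar, R.T., 1970. Convex Analysis. Princeton University Press.

\bibitem[Rockafellar(1976)]{rock76}
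Rockafellar, R.T., 1976. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Math. Oper. Res. 1, 97--116.

\bibitem[Staudigl and Jacquot(2023)]{sj}
Staudigl, M., Jacquot, P., 2023. Random block coordinate methods for inconsistent convex optimisation problems. arXiv:2212.12045.

\end{thebibliography}

\end{document}
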